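# Nearly Tight Bounds for Double Greedy Beyond Two Values and Two Players

Claude

*Autonomous unpublished manuscript*

***Abstract*—The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz makes one pass in an arbitrary order, and attains the optimal ratio $3/4$ for Submodular Max-SAT and for Submodular Welfare with two players. We show that its optimality is confined to the number two. Consider $n$ variables with $k$ values each. A double-sided algorithm assigns them in an order fixed by the input, and each of its oracle queries contains all or none of the literals of the unread variables. We prove that no such algorithm beats $\frac{k+1}{2k}$, or $\frac12+\frac1{4k-10}$ when $k\ge4$, whereas the offline ratio is $1-(1-1/k)^k$. This holds even with randomization, unlimited queries and $2^{o(n)}$ candidate assignments. We give a $k$-valued double greedy algorithm matching the second bound up to $O(k^{-3})$. For Submodular Welfare with $k$ players, the best ratio of a double-sided algorithm keeping one allocation is $\frac12+\frac1{4k}+O(k^{-2})$. It is below the offline ratio for every $k\ge3$, where for $k=3$ we assume subexponentially many queries.**

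***Keywords*—Submodular Functions, Double Greedy, Lower Bounds**

## I. Introduction

Many allocation problems ask for one choice out of $k$ at each of $n$ positions, under an objective with diminishing returns. Let $u_1,\dots,u_n$ be variables with values in $[k]$, and call a pair $(u_i,j)$ a *literal*. In *$k$-valued Submodular Max-SAT* ($\mathrm{SSAT}_k$) we have a value oracle for a normalized monotone submodular function $g$ on sets of literals. The goal is an assignment, one literal per variable, maximizing $g$.

Two special cases are central. In *$k$-valued Max-SAT*, a clause is a set of literals, and $g(S)$ is the total weight of the clauses meeting $S$. In *Submodular Welfare with $k$ players* ($\mathrm{SW}_k$), variables are items, values are players, and $g$ is the sum of the players' monotone submodular utilities $f_1,\dots,f_k$. With polynomially many queries, the optimal ratio for $\mathrm{SSAT}_k$ and $\mathrm{SW}_k$ is $1-(1-1/k)^k$, up to lower order terms [6], [10].

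For $k=2$, Buchbinder et al. [3] reached this ratio in a single pass. Their double greedy algorithm evaluates each choice against two solutions. The solution $X$ holds the choices made so far, and $Y$ also holds every literal of every unread variable. Without $Y$ the best ratio is $2/3$ [1], so the second solution closes the whole gap between online and offline algorithms.

For general $k$, using only $X$ gives $k/(2k-1)$ [4], [8]. The results of [3] stop at $k=2$, although $X$ and $Y$ make sense for every $k$. We ask how much the second solution is worth in general.

### A. Our Results

Let $R_i$ be the set of all literals of $u_{i+1},\dots,u_n$. A *double-sided* algorithm knows $n$ and $k$, and processes the variables in the given order. In step $i$ it may query $g(S)$ and $g(S\cup R_i)$ for any sets $S$ of literals of $u_1,\dots,u_i$. In $\mathrm{SW}_k$ it may make these queries to each $f_j$ separately.

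The algorithm has *width* $w$ if after step $i$ it holds at most $w$ assignments to $u_1,\dots,u_i$, each extending one held after step $i-1$. It outputs the best of its final assignments. Double greedy has width one. Unless stated otherwise, algorithms may be randomized and have unlimited queries and computation. Ratios are in expectation, on instances fixed in advance.

**Theorem I.1.** *For $k\ge2$, every double-sided algorithm of width $2^{o(n)}$ for $k$-valued Max-SAT has ratio at most $\frac{k+1}{2k}$. For $k\ge4$ its ratio is also at most $\frac{k-2}{2k-5}=\frac12+\frac1{4k-10}$.*

The first bound is below $1-(1-1/k)^k$ for every $k\ge3$. The second is nearly attained.

**Theorem I.2.** *For $k\ge2$, there is a randomized double-sided algorithm of width one for $\mathrm{SSAT}_k$ that makes $2k+1$ queries per variable and guarantees a ratio of*
$$\rho_k\ \ge\ \frac{k}{2k-1}+\frac{k-1}{k^2(2k-1)} .$$
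*Here $\rho_k$ is defined in Section III, and $\rho_2=3/4$, $\rho_3=4\sqrt2-5$. For fixed $k$ the algorithm runs in linear time.*

The displayed bound differs from $\frac{k-2}{2k-5}$ by $\frac{7k-5}{k^2(2k-1)(2k-5)}=O(k^{-3})$. Up to this error, *the second solution is worth two values*: a double-sided algorithm with $k$ values does as well as the known one-sided algorithm with $k-2$.

| $k$ | Using only $X$ | Theorem I.2 | Theorem I.1 | Offline |
|---|---|---|---|---|
| 2 | 0.667 | 0.750 | 0.750 | 0.750 |
| 3 | 0.600 | 0.657 | 0.667 | 0.704 |
| 10 | 0.526 | ≥ 0.531 | 0.533 | 0.651 |

One might hope to do better with solutions between $X$ and $Y$. Call an algorithm *symmetric* if in step $i$ it may obtain $\mathbb E[g(S\cup T)]$ for any random $T\subseteq R_i$ whose distribution is invariant under permuting the unread variables, and under permuting the values of any one of them. This covers the method of conditional expectations for a uniform assignment, and all uniform interpolations between $X$ and $Y$.

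**Theorem I.3.** *Every symmetric algorithm of width $2^{o(n)}$ for $k$-valued Max-SAT has ratio at most $\frac12+\frac3{2k}$.*

Welfare instances are more structured, and need a separate construction.

**Theorem I.4.** *Every double-sided algorithm of width one for $\mathrm{SW}_k$ has ratio at most:*

1. *$\frac12+\frac1{4k-18}$ for $k\ge7$, even for weighted coverage utilities;*
2. *$\frac{k-1}{2k-1}+\frac1k$ for $k\ge3$, even for weighted coverage utilities;*
3. *$\frac7{10}$ for $k=3$, provided that it makes $2^{o(n)}$ queries.*

Part 1 and Theorem I.2 give the value $\frac12+\frac1{4k}+O(k^{-2})$. Part 2 is below $1-(1-1/k)^k$ for all $k\ge4$, and part 3 is below $19/27$.

In the Appendix we show that $\rho_k$ is exactly optimal, for every $k$, among deterministic fractional algorithms that see only the marginals at $X$ and $Y$. For general randomized algorithms and fixed $k\ge3$ we do not determine the exact ratio. All our negative results concern one pass in an adversarial order. They are not running time bounds for unrestricted algorithms.

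### B. Techniques

Our instances plant a random assignment. A clause containing a wrong literal of the current variable is due to be satisfied by the planted assignment later. A clause containing the planted literal has no need to return, and $Y$ would detect this difference. We therefore let the latter clauses return as well, as *echoes* on spare values of later variables. Split over two values, an echo is too light to be worth choosing. This is the source of $k-2$.

In welfare instances an algorithm can deliberately starve a player, which makes that player's echoes heavy. We control this strategy by pricing the items and bounding each player's surplus with a nonlinear potential.

Our algorithm uses the three-solution potential of [3], with different coefficients. The minimax theorem tells us exactly which coefficients can be used.

### C. Related Work

Huang and Borodin [7] introduced double-sided myopic algorithms, on which our model is patterned. They proved limits for deterministic algorithms for unconstrained submodular maximization. Limits on greedy algorithms for Boolean Max-SAT appear in [1], [12], and Pena and Borodin [11] studied online algorithms of bounded width. These results on double greedy and Max-SAT concern binary decisions; our contribution is for $k\ge3$.

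Kapralov, Post and Vondrák [9] showed that $1/2$ is optimal for polynomial time online Submodular Welfare with many players, unless $NP=RP$. Their algorithms have no access to $Y$. Hiding a random choice that only later input reveals is a standard idea, used in [1], [9]. Buchbinder and Feldman [2] derandomized double greedy with linear width, choosing its probabilities by a linear program as we do. Part 3 of Theorem I.4 uses the hidden bipartition technique of [5], [10].

## II. Inapproximability for $k$-Valued Max-SAT

We describe an instance by a procedure that draws a random clause. The weight of a clause is its probability. The procedure depends on a planted assignment $\sigma$ that satisfies every clause, so the optimum is $1$.

The variables are divided into consecutive blocks of at most $\Delta$ variables. We let $\Delta\to\infty$ with all other parameters fixed, so $n=O(\Delta)$. A *planted block of range $r$* has $\Delta$ variables, whose values under $\sigma$ are independent and uniform in $[r]$. A construction is *concealed* if, for every planted block, the answers to all queries permitted until the end of that block are determined by $\sigma$ on earlier blocks.

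**Lemma II.1.** *Fix $\varepsilon>0$ and run an algorithm of width $w=2^{o(n)}$ on a concealed construction. With probability $1-o(1)$, the following holds in every planted block. If the block has range $r$ and the output gives $N$ of its variables a value in $[r]$, then it agrees with $\sigma$ on $N/r\pm\varepsilon\Delta$ of them.*

*Proof:* Fix a block, the algorithm's coins, and $\sigma$ on earlier blocks. This determines the assignments held at the end of the block. By Hoeffding's inequality, one of them violates the claim with probability at most $2w\,e^{-2\varepsilon^2\Delta}=o(1)$. The output extends one of them, and the number of blocks is constant. ■

The *prefix* of a clause in step $i$ consists of its literals on $u_1,\dots,u_i$. Thus $g(S)$ is the probability that the prefix meets $S$. Likewise, $g(S\cup R_i)$ is the probability that the prefix meets $S$ or the clause has a later literal.

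### A. The Echo Construction

Fix integers $r_\ell\ge1$ and $d_\ell\ge0$ for $1\le\ell\le L$, with $r_\ell+2d_\ell\le k$ and $r_L=1$. Let $B=\lceil k/\varepsilon\rceil$ and $M=B\Delta$. There are $L$ layers. Layer $\ell$ consists of $B$ planted blocks of range $r_\ell$, followed by $d_\ell$ more blocks of size $\Delta$. Its variables are $u_{\ell,1},u_{\ell,2},\dots$

A clause is drawn as follows, starting with $\ell=1$.

1. Choose $t\in[M]$ and $j\in[r_\ell]$ uniformly, and add the *main* literal $(u_{\ell,t},j)$.
2. If $j\ne\sigma(u_{\ell,t})$, continue to layer $\ell+1$.
3. Otherwise choose $e\in\{0,1\}$ uniformly, add the *echo* literals $(u_{\ell,t+s\Delta},\,r_\ell+2s-e)$ for $s=1,\dots,d_\ell$, and stop.

Since $r_L=1$, every clause stops and is satisfied by $\sigma$. The value $\sigma(u)$ affects only literals in blocks after that of $u$. Hence the distribution of prefixes during a block depends only on $\sigma$ in earlier blocks.

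Define $v_{L+1}=0$ and $v_\ell=\Gamma_{r_\ell}(v_{\ell+1})\in[0,1]$, where
$$\Gamma_r(v)=\max\left\{\frac1{2r}+\Big(1-\frac1r\Big)v,\ \ \frac1r+\Big(1-\frac1r\Big)^2v\right\}.$$

**Lemma II.2.** *An assignment obeying the conclusion of Lemma II.1 has value at most $v_1+2L\varepsilon$.*

We first derive two of our bounds from this lemma.

*Proof of Theorem I.1, second bound:* Let $r=k-2$. Take $r_1=\dots=r_{L-1}=r$, and $d_\ell=1$ for all $\ell$. A clause has a later literal exactly when its prefix contains no echo. The construction is therefore concealed.

The map $\Gamma_r$ is a contraction. Its fixed point is $r/(2r-1)$, since this point is fixed by the second branch, and the first branch does not increase any $v\ge1/2$. Thus $v_1\to r/(2r-1)$ as $L\to\infty$.

Choose $L$ large, then $\varepsilon$ small, then $\Delta$ large. By Lemmas II.1 and II.2, the algorithm's expected value exceeds $r/(2r-1)$ by an arbitrarily small amount at most. The same then holds for some fixed $\sigma$. ■

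*Proof of Theorem I.3:* Take $L=\lfloor(k+2)/3\rfloor$, $r_\ell=L-\ell+1$ and $d_\ell=L-\ell$. Then $r_\ell+2d_\ell\le3L-2\le k$. Every clause has exactly $L$ literals, on distinct variables.

The probability that an invariant set $T$ meets a clause depends only on the number of its later literals, which the prefix determines. So the construction is concealed from symmetric algorithms.

We have $v_L=1$. For $r\ge2$, both branches of $\Gamma_r$ map $\frac r{2(r-1)}$ to $\frac{r+1}{2r}$. Hence $v_1=\frac12+\frac1{2L}\le\frac12+\frac3{2k}$, and we conclude as before. ■

*Proof of Lemma II.2:* Let $W_\ell$ be the weight of the clauses that reach layer $\ell$ with no satisfied literal in earlier layers. Let $V_\ell$ be the weight of the clauses first satisfied in layer $\ell$ or later. We show by backward induction that
$$V_\ell\le v_\ell W_\ell+2(L-\ell+1)\varepsilon .$$
This is trivial for $\ell=L+1$, and gives the lemma for $\ell=1$.

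Write $r=r_\ell$ and $A=W_\ell/(Mr)$. Among the clauses counted by $W_\ell$, each main literal of the layer occurs in weight $A$, and each echo literal in weight $A/2$. Suppose that $N$ of the first $M$ variables get a value in $[r]$. The last $d_\ell$ blocks contribute at most $k\Delta A\le\varepsilon$, so
$$V_\ell-V_{\ell+1}\le A\Big(N+\frac{M-N}2\Big)+\varepsilon .$$

There are $M(r-1)$ wrong main literals, and at least $(1-1/r)N-\varepsilon M$ of them are chosen. Therefore
$$W_{\ell+1}\le A\Big(M(r-1)-\Big(1-\frac1r\Big)N\Big)+\varepsilon .$$

Together with the induction hypothesis, these inequalities bound $V_\ell$ by a linear function of $N\in[0,M]$. Apart from an error of at most $2(L-\ell+1)\varepsilon$, its values at $N=0$ and $N=M$ are $W_\ell$ times the two branches of $\Gamma_r(v_{\ell+1})$. ■

### B. A Bound for Small $k$

When $k$ is small, two spare values are expensive. We instead place all echoes of a layer on one extra variable.

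*Proof of Theorem I.1, first bound:* Each of $L$ layers consists of a planted block of range $k$, followed by a variable $z_\ell$. A variable $z_{L+1}$ ends the instance, and $\sigma(z_\ell)=1$ for all $\ell$.

A clause reaching layer $\ell$ receives a uniformly random literal of the planted block, and proceeds as follows.

- If the literal agrees with $\sigma$, the clause receives $(z_\ell,j)$ for a uniform $j\in\{2,\dots,k\}$ and stops.
- Otherwise, with probability $1/(k-1)^2$ it receives $(z_\ell,1)$ and stops. With the remaining probability it continues.

A clause surviving all layers receives $(z_{L+1},1)$. Every clause is satisfied by $\sigma$. A clause has a later literal exactly when its prefix has no $z$-literal, so the construction is concealed.

By Lemma II.1, we may assume that in each planted block the output agrees with $\sigma$ on a fraction $c=1/k\pm\varepsilon$ of the variables. Define $W_\ell$ as before. The block of layer $\ell$ newly satisfies weight $W_\ell/k$. It leaves unsatisfied weight $\frac{W_\ell}k(1-c)$ on planted literals and $\frac{W_\ell}k(k-2+c)$ on wrong literals. Hence $z_\ell$ gains at most
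$$\frac{W_\ell}k\max\left\{\frac{1-c}{k-1},\frac{k-2+c}{(k-1)^2}\right\}\le\frac{W_\ell}k\Big(\frac1k+\varepsilon\Big).$$
Moreover,
$$W_{\ell+1}=\frac{W_\ell}k(k-2+c)\Big(1-\frac1{(k-1)^2}\Big)\le W_\ell\Big(1-\frac{2-\varepsilon}k\Big).$$
Summing the geometric series, the output has value at most
$$\frac{1+1/k+\varepsilon}{2-\varepsilon}+\Big(1-\frac{2-\varepsilon}k\Big)^L .$$
This tends to $\frac{k+1}{2k}$ as $L\to\infty$ and $\varepsilon\to0$. ■

## III. A Randomized $\rho_k$-Approximation Algorithm

Fix $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$. An *offer* is a pair $a,b\in\mathbb R^k$ with $0\le b\le a$. It defines the $k\times k$ matrix
$$D_{j,o}=\alpha a_j-\beta\sum_{l\ne j}b_l-\gamma\cdot\mathbf 1[j\ne o]\,(a_o-b_j).$$
The triple is *admissible* if for every offer there is a distribution $p$ on $[k]$ with
$$\sum_jp_jD_{j,o}\ge0\qquad\text{for all }o\in[k].\tag{1}$$

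Admissible triples form a compact set. Let $\rho_k$ be the maximum of $1-\alpha$ over this set. Algorithm 1 uses a triple attaining it.

**Algorithm 1: $k$-ValuedDoubleGreedy$(g)$**

1. $X_0\leftarrow\emptyset$.
2. For $i=1$ to $n$:
   - For each $j$, set $a_j\leftarrow g(X_{i-1}\cup\{(u_i,j)\})-g(X_{i-1})$.
   - For each $j$, set $b_j\leftarrow g(X_{i-1}\cup R_i\cup\{(u_i,j)\})-g(X_{i-1}\cup R_i)$.
   - Find $p$ satisfying (1), and draw $j$ from $p$.
   - Set $X_i\leftarrow X_{i-1}\cup\{(u_i,j)\}$.
3. Return $X_n$.

Monotonicity and submodularity ensure that $(a,b)$ is an offer. Each step makes $2k+1$ new queries and solves a linear program whose dimensions depend only on $k$.

The offers $(\mathbf 1,\mathbf 1)$ and $(\mathbf 1,\mathbf 0)$ show that an admissible triple has $\alpha>0$. The next lemma characterizes these triples.

**Lemma III.1.** *Let $\alpha>0$ and $\varphi(q)=\max\{\frac{\gamma q}{\alpha+\gamma q},\ \beta+\gamma q\}$. The triple is admissible if and only if $\sum_j\varphi(q_j)\le1$ for every distribution $q$ on $[k]$.*

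We postpone its proof until after that of the theorem.

*Proof of Theorem I.2:* Let $OPT$ be an optimal assignment. Following [3], define $Y_i=X_i\cup R_i$ and $OPT_i=X_i\cup(OPT\cap R_i)$. Suppose that $OPT$ gives $u_i$ the value $o$, and the algorithm chooses $j$. Then $g(X_i)-g(X_{i-1})=a_j$, and submodularity gives
$$g(Y_{i-1})-g(Y_i)\le\sum_{l\ne j}b_l,\qquad g(OPT_{i-1})-g(OPT_i)\le\mathbf 1[j\ne o](a_o-b_j).$$
The last inequality holds because $X_{i-1}\cup(OPT\cap R_i)$ lies between $X_{i-1}$ and $X_{i-1}\cup R_i$.

By (1), the expectation of $\alpha g(X_i)+\beta g(Y_i)+\gamma g(OPT_i)$ never decreases. It starts at no less than $(1-\alpha)g(OPT)$, and ends at $\mathbb E[g(X_n)]$. This proves the guarantee $\rho_k$.

**Bounding $\rho_k$.** Take $\theta\in(0,1)$ with $(k-1)\theta^2\le(1-\theta)^2$, which implies $k\theta^2<1$. Set
$$\lambda=\frac{(1-\theta)^2}{1-k\theta^2},\qquad\beta=\theta^2,\qquad\gamma=\frac{1-\theta^2}{1+\lambda},\qquad\alpha=\lambda\gamma .$$
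We claim that $\varphi(q)\le\theta^2+(1-k\theta^2)q$, which gives admissibility by Lemma III.1. For the first branch of $\varphi$, put $s=q/\lambda$ and use
$$(1+s)\big(\theta^2+(1-\theta)^2s\big)-s=\big(\theta-(1-\theta)s\big)^2\ge0 .$$
For the second branch we need $\gamma\le1-k\theta^2$, which is equivalent to the condition on $\theta$.

The choice $\theta=1/k$ gives $\alpha=\frac{k-1}{2k-1}(1-k^{-2})$, and hence the stated bound. With Theorem I.1 it gives $\rho_2=3/4$.

**The value of $\rho_3$.** The choice $\theta=\sqrt2-1$ gives $\alpha=(2-\sqrt2)^2$, so $\rho_3\ge4\sqrt2-5$. Suppose that an admissible triple had $\sqrt\alpha<2-\sqrt2$, and put $s=\sqrt\alpha-\alpha$.

Lemma III.1 with $q=(1,0,0)$ gives $2\beta\le\alpha$. Hence $\gamma\ge1-3\alpha/2\ge2s$, where the last step uses $\sqrt\alpha<2-\sqrt2$. Now $q=(s/\gamma,\ s/\gamma,\ 1-2s/\gamma)$ gives
$$\sum_j\varphi(q_j)\ge\frac{2s}{\alpha+s}+\beta+\gamma-2s=1+2(1-\sqrt\alpha)^2-\alpha>1,$$
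a contradiction. ■

*Proof of Lemma III.1:* By the minimax theorem, (1) is solvable exactly when every distribution $q$ has a $j$ with $\sum_oq_oD_{j,o}\ge0$. Expanding, $\sum_oq_oD_{j,o}=T_j-\sum_lC_l$, where
$$T_j=(\alpha+\gamma q_j)(a_j-b_j)+b_j,\qquad C_l=\gamma q_l(a_l-b_l)+(\beta+\gamma q_l)b_l .$$
We have $C_l\le\varphi(q_l)T_l$. So if $\sum_l\varphi(q_l)\le1$, an index $j$ maximizing $T_j$ works.

Conversely, for each $l$ we can achieve $T_l=1$ and $C_l=\varphi(q_l)$, with either $b_l=0$ or $b_l=a_l$. If $\sum_l\varphi(q_l)>1$, no $j$ works for this offer. ■

## IV. Inapproximability for Submodular Welfare with $k$ Players

All three parts of Theorem I.4 begin with the same random sequence of items. Fix $d\in\{0,4\}$ with $r=k-d\ge3$. Let $\delta\to0$ and $m=\lceil\delta^{-3/2}\rceil$.

Each item $t\le m$ has an *owner* $\sigma_t$. The owners of the previous $d$ items are inactive in step $t$, and $\sigma_t$ is uniform among the other $r$ players, who are *active*. For $d=4$ we start with four distinct dummy owners.

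Every player has a separate finite probability space. The player's utility is the measure of the points covered by the items received. A random point of player $j$ starts in the *pool* of $j$, and evolves as follows.

- In each step $t\le m$ in which $j$ is active and the point is in the pool, item $t$ covers the point with probability $\delta$, independently of the past.
- If this happens and $\sigma_t=j$, the point leaves the pool. When $d=4$, it is then also covered by a uniformly chosen item among $t+1,\dots,t+4$, its *echo*.

Items $1,\dots,m+d$ cover nothing else, and we call them the *first phase*.

Let $\nu$ be the total measure left in the pools at the end. Giving every item $t\le m$ to its owner yields welfare at least $k-\nu$. A player is active at least once in any five consecutive steps, and so owns one of them with conditional probability at least $1/k$. Hence
$$\mathbb E[\nu]\le k(1-\delta/k)^{\lfloor m/5\rfloor}=o(1).$$

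**Lemma IV.1.** *Suppose that the recipient of each item $t\le m$ is determined by $\sigma_1,\dots,\sigma_{t-1}$ and independent coins. Then the expected welfare from the first phase is at most $\frac{kr}{2r-1}+o(1)$.*

We first complete the instances and prove the theorem.

*Proof of Theorem I.4:* The utilities restricted to items $1,\dots,t$ depend only on earlier owners. To apply Lemma IV.1, it remains to check the same for queries containing all unread items. In each part we compare the expected welfare of the algorithm with the expected optimum.

**Part 1.** Take $d=4$, and add a last item covering all points left in the pools. In step $t\le m$, a point is covered by an unread item unless its echo is among items $1,\dots,t$. Such echoes come from steps before $t$, so all answers depend only on earlier owners. The last item adds at most $\nu$. The ratio is thus at most $\frac r{2r-1}=\frac12+\frac1{4k-18}$.

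**Part 2.** Take $d=0$, and add $k$ items. The $j$th of them has additive value $\frac1{k-1}$ for player $j$. The other $k-1$ partition the space of $j$ into parts of equal measure.

Throughout the first phase, the unread items cover everything, so queries containing them have constant answers. Each new item adds at most $\frac1{k-1}$ to the algorithm's welfare, and the optimum can gain this amount from each. The ratio is at most
$$\frac{\frac k{2k-1}+\frac1{k-1}}{1+\frac1{k-1}}=\frac{k-1}{2k-1}+\frac1k .$$

**Part 3.** Take $k=3$ and $d=0$. Add groups $B_1,B_2,B_3$ of $2N$ items each, where $N\to\infty$ after $\delta$ and a small $\varepsilon>0$ are fixed. The items of $B_j$ partition the space of player $j$ into parts of equal measure. Again, queries containing the unread items have constant answers in the first phase.

Split each group uniformly at random into two halves. If a set contains fractions $x$ and $y$ of the halves of $B_j$, each player other than $j$ gets from it the additional utility
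$$\psi(x,y)=2s-s^2+\tfrac14\big(\max\{|x-y|-\varepsilon,0\}\big)^2,\qquad s=\tfrac{x+y}2 .$$
The first partial derivatives of $\psi$ are continuous and at least $1-\max\{x,y\}\ge0$. Its second partial derivatives are non-positive wherever they exist. So the utilities are monotone and submodular. Since $\psi(1,0)\ge1-\varepsilon/2$, the expected optimum is at least $9-3\varepsilon-o(1)$.

Now run the algorithm with the last term of $\psi$ deleted. Its queries and output are then independent of the halves. A fixed set has $|x-y|>\varepsilon$ in some group with probability $e^{-\Omega(\varepsilon^2N)}$. As there are $2^{o(N)}$ queries, this run agrees with the true run, and has the same value, with probability $1-o(1)$.

In this run the first phase yields at most $9/5+o(1)$ in expectation. A fraction $s$ of $B_j$ adds at most $s$ for player $j$, and at most $2s-s^2\le s+1/4$ for another player. So each group adds at most $3/2$. Letting $\varepsilon,\delta\to0$, the ratio is at most $(9/5+9/2)/9=7/10$. ■

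*Proof of Lemma IV.1:* Let $\kappa=2-1/r$, and note that $\kappa^\kappa<\kappa^2\le\min\{4,r\}$. Give item $t$ the price $\delta P_t$, where $P_t=\kappa^{-1}e^{-\kappa\delta t/k}$. The prices sum to at most $k/\kappa^2$.

A player's *surplus* is the utility minus the prices of the items received. It suffices to bound each player's expected surplus by $1/\kappa-1/\kappa^2+o(1)$.

Fix a player. Let $H$ be the measure of the points in the player's pool that the player has not covered. Let $P=P_t$, where $t$ is the player's next active step (continuing the schedule beyond step $m$). Define
$$\Phi(H,P)=\max_{0\le u\le1}\big\{uH-P\kappa^{\kappa-1}u^\kappa\big\}\ge0 .$$
Initially $\Phi=1/\kappa-1/\kappa^2+O(\delta)$. The maximizer is
$$u=\min\big\{1,\ (H/(\kappa^\kappa P))^{1/(\kappa-1)}\big\}.$$
Put $Q=P(\kappa u)^\kappa$. If $u<1$, then $uH=Q$ and $H<4P$. If $u=1$, then $H\ge Q=\kappa^\kappa P$.

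The gradient of $\Phi$ with respect to $(\ln H,\ln P)$ is $(uH,-Q/\kappa)$. It is Lipschitz in these coordinates for $H,P\le1$, so the first order estimates below have error $O(\delta^2)$.

Consider a step in which the player is active, and condition on the past and on the recipient. The player is the owner with probability $1/r$. The expected time to the player's next active step is therefore $1+d/r=k/r$. So the change in $P$ raises $\Phi$ by $\delta Q/r$ in expectation, to first order. We show that the expected sum of the new surplus and the change in $\Phi$ is at most $O(\delta^2)$.

**Case 1 (the player does not receive the item).** With probability $1/r$ the player is the owner, and $H$ is multiplied by $1-\delta$. If $d=4$, each of the next four items then has marginal value $\delta H/4$. We credit their surplus to this step; it is at most $\delta\max\{H-4P,0\}+O(\delta^2)$. The first order total is at most
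$$\frac\delta r\big(\max\{H-4P,0\}-uH+Q\big).$$
This is zero if $u<1$. If $u=1$, it is non-positive because $Q\le\min\{H,4P\}$.

**Case 2 (the player receives the item).** The surplus is $\delta(H-P)$, and $H$ is multiplied by $1-\delta$. Any resulting echoes have no marginal value. The first order total is at most
$$\delta\big(H-P-uH+Q/r\big).$$
If $u=1$, this is $\delta P(\kappa^\kappa/r-1)\le0$. If $u<1$, put $z=\kappa u$. The expression becomes
$$\delta P\big(\kappa z^{\kappa-1}-1-(\kappa-1)z^\kappa\big),$$
which is non-positive by the weighted AM–GM inequality.

All other items have no marginal value for the player. Summing over the active steps and using $\Phi\ge0$, the expected surplus is at most $1/\kappa-1/\kappa^2+O(\delta+m\delta^2)$. ■

## Appendix

### A. A Tight Bound for Algorithms Using Fractional Values

A *fractional double greedy* algorithm deterministically chooses a distribution $p$ on $[k]$ for each variable in turn. At the end it rounds the variables independently. It knows $n$, $k$ and $g(Y_0)$. In step $i$ it sees only the expectation of the offer $(a,b)$ of Algorithm 1, taken over the rounding of the earlier variables. It may remember everything it has seen. This is the $k$-valued analogue of Algorithm 4 of [3].

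**Theorem A.1.** *For every $k\ge2$, the best ratio of a fractional double greedy algorithm is exactly $\rho_k$, both for $\mathrm{SSAT}_k$ and for $k$-valued Max-SAT.*

*Proof:* The matrix $D$ is linear in the offer. So choosing $p$ by (1) for the expected offer achieves $\rho_k$, by the proof of Theorem I.2.

For the converse, fix $0<\alpha<1-\rho_k$ and $\varepsilon>0$. No triple $(\alpha,1-\alpha-\gamma,\gamma)$ is admissible. By continuity and compactness there is $c>0$ with the following property. For every $\gamma\in[0,1-\alpha]$ there is an offer with $a\le\mathbf 1$ such that every $p$ has an $o$ with $\sum_jp_jD_{j,o}\le-c$.

Theorem I.2 gives $\alpha<\frac{k-1}{2k-1}$. So, after decreasing $c$, we may take this offer to be $(\mathbf 1,\mathbf 0)$ for $\gamma=1-\alpha$, and $(\mathbf 1,\mathbf 1)$ for $\gamma=0$.

Let $\gamma(G)$ equal $1-\alpha$ for $G\le\varepsilon$, equal $0$ for $G\ge2\varepsilon$, and be linear in between. Put $\Psi(G)=\int_0^G\gamma\le\min\{G,2\varepsilon\}$. Choose $\delta>0$ with $k\delta\le\varepsilon$ and $k^2\delta/\varepsilon\le c/2$.

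**The construction.** We build the clauses and a planted assignment while simulating the algorithm. A clause may be split into copies that share its weight. Its *residual weight* is its weight times the probability that the algorithm has not yet satisfied it. A clause is *open* if it will receive another literal, and *closed* otherwise. We track four quantities, which sum to $1$:

- $V$, the expected weight satisfied so far;
- $Z$, the residual weight of closed clauses;
- $G$, the residual weight of open clauses satisfied by the planted assignment;
- $H$, the residual weight of the other open clauses.

Start with one empty open clause of weight $1$. While $H\ge k\delta$, take the offer $(a,b)$ for $\gamma(G)$, and show $\delta(a,b)$ to the algorithm. Given its answer $p$, plant a value $o$ with $\sum_jp_jD_{j,o}\le-c$. Then, using disjoint sets of clauses, append each literal $j$ of the current variable to:

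- residual weight $\delta(a_j-b_j)$ from $H$, leaving these clauses open;
- residual weight $\delta b_j$, from $H$ if $j=o$ and from $G$ otherwise, closing these clauses.

There is enough weight, since $b\ne0$ implies $G>\varepsilon\ge k\delta$. Once $H<k\delta$, append the planted literal of one more variable to all open clauses. The planted assignment then satisfies every clause, and the offers shown are the true offers of the resulting instance.

**The analysis.** In each step of the loop,
$$\Delta V=\delta\sum_jp_ja_j,\qquad\Delta Z=\delta\sum_j(1-p_j)b_j,\qquad\Delta G=\delta\Big((1-p_o)(a_o-b_o)-\sum_{j\ne o}b_j\Big).$$
Substituting into the definition of $D$ gives
$$\alpha\Delta V-(1-\alpha)\Delta Z-\gamma(G)\Delta G=\delta\sum_jp_jD_{j,o}\le-c\delta .$$
We have $|\Delta G|\le k\delta$, and $\gamma(\cdot)$ is $(1/\varepsilon)$-Lipschitz. Hence $\alpha V-(1-\alpha)Z-\Psi(G)$ drops by at least $c\delta/2$ per step.

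This quantity starts at $0$ and is always at least $-1$, so there are at most $2/(c\delta)$ steps. We can therefore announce $n=\lceil2/(c\delta)\rceil+1$ in advance, and pad the instance with variables that appear in no clause.

Since $G$ does not grow once it reaches $2\varepsilon$, we always have $G\le3\varepsilon$. When the loop ends,
$$\alpha V\le(1-\alpha)Z+2\varepsilon\le(1-\alpha)(1-V)+2\varepsilon,$$
so $V\le1-\alpha+2\varepsilon$. The algorithm's final value is at most $V+H+G\le1-\alpha+6\varepsilon$, while the optimum is $1$. Letting $\alpha\to1-\rho_k$ and $\varepsilon\to0$ completes the proof. ■
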